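# The Complexity of Finite-Horizon Markov Decision Processes with Bounded Branching and a Random Observation Function

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how many different observations make a partially-observable Markov decision process tractable. The process has $n$ states, a constant number $a$ of actions, and at most a constant number $d$ of successors per state and action. The transitions are fixed first. Each state then receives one of $m$ observations uniformly at random. The rewards are chosen last, and may depend on this assignment.

For nonnegative rewards, the threshold for approximability is $m=(\log n)^{1/2+o(1)}$. If $m\ge C\sqrt{\log n}$, almost every observation function admits a quasi-polynomial approximation scheme. If $2\le m\le c\sqrt{\log n/\log\log n}$, $a\ge9$ and $d\ge2$, no constant factor is achievable in quasi-polynomial time, unless NP has randomized quasi-polynomial algorithms.

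For layered processes, whose state determines the time, we find the thresholds exactly for all $a,d,m\ge2$. Exact solution takes polynomial time for $m\ge ad^2$ and is PSPACE-hard for $m<ad^2$. With nonnegative rewards, there is a fully polynomial approximation scheme for $m>d$, while every constant factor is NP-hard for $m\le d$. All hardness results use randomized reductions.

**Topics:** computational complexity, planning under uncertainty, average-case analysis.

## 1 Introduction

In a Markov decision process (MDP), an agent steers a stochastic system in order to collect rewards. The process is *deterministically observable* if the agent sees, instead of the state $s$, only the value $o(s)$ of a known observation function. A good choice of action may then depend on everything seen so far.

Goldsmith, Lusena and Mundhenk [6], following Papadimitriou and Tsitsiklis [11], classified the complexity of such processes over a finite horizon. Whether some history-dependent policy has positive performance is decidable in polynomial time when $o$ is injective. The problem is NP-complete when $o$ is constant, and PSPACE-complete when $o$ is arbitrary. Approximation is intractable as well [2, 9].

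These lower bounds choose $o$ so as to hide just what the agent needs to know. They do not tell us whether a *typical* observation function is hard, or how fine it must be to become easy. We therefore keep the transitions and rewards worst-case, and draw $o$ uniformly from the functions with $m$ possible values. We consider

- general MDPs, in which states may be revisited, and layered MDPs;
- approximation with nonnegative rewards, and exact solution with unrestricted rewards.

For general MDPs with boundedly many actions and successors, the critical number of observations is about $\sqrt{\log n}$. Informally, about $m^2$ suitably labelled states can imitate any slowly changing sequence of observations. Such a set occurs by chance when $m^2\log m$ is small compared to $\log n$, and we use it both to hide information and to punish the agent for trying to uncover it. Conversely, sustained imitation must supply a constant fraction of the $m^2$ pairs of consecutive observations. This is too unlikely when $m^2$ is large compared to $\log n$. In layered MDPs states cannot be reused, and the thresholds drop to constants.

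The closest earlier algorithms need a number of observations linear in the number of states possible at one time. Burago, de Rougemont and Slissenko [2] approximate in polynomial time when each observation belongs to boundedly many states. Golowich, Moitra and Rohatgi [7] obtain quasi-polynomial time under an observability condition that requires as many observations as states. They ask for guarantees with fewer observations. Dobson, Jog and Shiu [4] weaken their condition to $\rho$-decodability, which still requires $\rho$ times as many observations as states. These works allow arbitrary transitions. We bound the branching, and need only $O(\sqrt{\log n})$ or $O(1)$ observations.

Sharan, Kakade, Liang and Valiant [12] *learn* sparse, well-conditioned hidden Markov models with random outputs, assuming little probability on short cycles. Their union bound over pairs of disjoint walks is the ancestor of the counts in Theorems 3.3 and 4.1. Labellings that let an observer track a walk are also studied in [10]. Our main results, Theorems 3.2 and 5.1, concern planning when short cycles are allowed.

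The table lists the results for fixed $a,d\ge2$ and for $m\ge2$. A † marks a lower bound whose rewards depend on $o$. Definitions are in Section 2. Section 3 gives the approximation schemes, Section 4 treats exact solution, and Section 5 proves nonapproximability. For general MDPs, a factor $O(\sqrt{\log\log n})$ between the two bounds remains open.

| MDP | reward | observations | complexity | theorem |
|---|---|---|---|---|
| general | + | $m\ge n^{\delta}$ | fully polynomial scheme | 3.2 |
| general | + | $m\ge C\sqrt{\log n}$ | quasi-polynomial scheme | 3.2 |
| general, $a\ge9$ | + | $m\le c\sqrt{\log n/\log\log n}$ | nonapproximable † | 5.1, 5.2 |
| layered | + | $m>d$ | fully polynomial scheme | 3.3 |
| layered | + | $m\le d$ | nonapproximable | 5.3 |
| layered | −/+ | $m\ge ad^2$ | exact in polynomial time | 4.1 |
| layered | −/+ | $m<ad^2$ | PSPACE-hard † | 4.2 |

## 2 Definitions and Preliminaries

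We write $\log$ for the binary logarithm, and $[m]=\{0,\dots,m-1\}$.

### 2.1 Markov Decision Processes

An MDP is a tuple $M=(\mathcal S,s_0,\mathcal A,[m],t,o,r)$ with $n=|\mathcal S|\ge2$ states, initial state $s_0$, and $a=|\mathcal A|$ actions. Taking action $\alpha$ in state $s$ earns $r(s,\alpha)$ and leads to $s'$ with probability $t(s,\alpha,s')$. The agent then sees $o(s')\in[m]$, which we call the *color* of $s'$. Rewards are not observed. All numbers are rational, and $|M|$ is the length of the explicit encoding.

We call $(\mathcal S,s_0,\mathcal A,t)$ the *dynamics*. It has *branching* $d$ if every distribution $t(s,\alpha,\cdot)$ is supported on at most $d$ states. As in [6], the horizon is $H=n$, with the following exception.

The dynamics is *layered* if $\mathcal S$ is partitioned into $\mathcal S_0=\{s_0\},\mathcal S_1,\dots,\mathcal S_H$, and all transitions lead from one layer to the next. The process then stops in the last layer, so $H<n$.

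### 2.2 Policies and Performances

All policies are history-dependent: they map sequences of observations to actions. The *performance* of a policy is its expected total reward in $H$ steps. The maximal performance is $\mathrm{val}(M)$.

For $w=(\alpha_1,y_1,\dots,\alpha_i,y_i)$, let $f_w(s)$ be the probability that the actions $\alpha_1,\dots,\alpha_i$ produce the observations $y_1,\dots,y_i$ and end in $s$. If $f_w\neq0$, then $w$ is a *history*, and $f_w/\|f_w\|_1$ is its *belief*.

An *$\varepsilon$-approximation* outputs a policy, in the form of a finite automaton, with performance at least $(1-\varepsilon)\mathrm{val}(M)$. The performance of such a policy can be computed in time polynomial in its size and $|M|$.

### 2.3 Random observation functions

We fix the dynamics and choose the colors independently and uniformly. The algorithm is given the whole MDP, including $o$. Each upper bound below holds, with probability at least $1-1/n$ over $o$, for all admissible reward functions at once.

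Each lower bound is a reduction that constructs the dynamics, receives a random $o$, and then supplies the rewards. Suppose an algorithm succeeds, for every dynamics, on two thirds of the observation functions. The reduction turns it into a bounded-error randomized algorithm for the problem we reduce from.

## 3 MDPs with nonnegative rewards

Both approximation schemes rely on rounding, in the spirit of [2]. Let $p$ be the smallest positive transition probability.

**Lemma 3.1** *Let $M$ have nonnegative rewards. Suppose that from each history $w$ one can compute in polynomial time one of $J$ keys and numbers $\gamma_1,\dots,\gamma_K\in\{0\}\cup[p^H,1]$ such that $f_w=\sum_j\gamma_jg_j$, where the vectors $g_j\ge0$ depend only on the key. Then an $\varepsilon$-approximation takes time $J^{O(1)}(|M|/\varepsilon)^{O(K)}$.*

**Proof** Let $\delta=\varepsilon/(2H)$. The *signature* of a history consists of its length, its key, and the numbers $\lfloor\log_{1+\delta}\gamma_j\rfloor$, with $\log 0=-\infty$. There are $J(|M|/\varepsilon)^{O(K)}$ signatures. If $w$ and $w'$ have the same signature, then $f_w\le(1+\delta)f_{w'}$.

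Starting from the empty history, extend each stored history by one step in all possible ways, and store one representative $\mathrm{rep}(\cdot)$ for each signature found. For stored $w$, put $U(w)=0$ at length $H$, and otherwise
$$U(w)=\max_\alpha\Big(f_w\cdot r(\cdot,\alpha)+\sum_yU(\mathrm{rep}(w\alpha y))\Big),$$
where $y$ ranges over the possible observations. The policy remembers a stored history $w$, plays a maximizing $\alpha$, and on seeing $y$ replaces $w$ by $\mathrm{rep}(w\alpha y)$.

For state weights $f\ge0$ at time $i$, let $V_i(f)$ be the optimal remaining reward. Let $P_w(f)$ be the remaining reward of our policy with memory $w$. Both are monotone and positively homogeneous in $f$. Backward induction therefore gives, for stored $w$ of length $i$,
$$(1+\delta)^{i-H}V_i(f_w)\le U(w)\le(1+\delta)^{H-i}P_w(f_w).$$
So the performance is at least $(1+\delta)^{-2H}\mathrm{val}(M)\ge(1-\varepsilon)\mathrm{val}(M)$. ■

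### 3.1 General MDPs

With $m$ of order $\sqrt{\log n}$, each color is shared by roughly $n/\sqrt{\log n}$ states. Nevertheless, the agent always knows the state up to logarithmically many candidates.

**Theorem 3.2** *Fix $a$ and $d$ with $\Delta=ad\ge2$. Consider any dynamics with $a$ actions and branching $d$.*

1. *Let $m\ge(12\Delta^2)^{33}\sqrt{\log n}$. With probability at least $1-1/n$, every belief is supported on $O(\log n)$ states, and for all nonnegative rewards an $\varepsilon$-approximation takes time $(|M|/\varepsilon)^{O(\log n)}$.*
2. *Let $m\ge n^\delta$ for a fixed $\delta>0$, and let $n$ be sufficiently large. Then the same holds with $O(1)$ in place of $O(\log n)$.*

**Proof** Draw an edge $u\to x$ if some action can lead from $u$ to $x$. The out-degree is at most $\Delta$. Call a pair of states *$s$-reachable* if it ends a sequence
$$(s,s),(u_1,v_1),\dots,(u_i,v_i)$$
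in which both coordinates follow edges, and $u_h\neq v_h$ and $o(u_h)=o(v_h)$ for all $h\ge1$. Let $R(s)$ be the set of states occurring in such pairs. It includes $s$.

**Claim 1** *The support of every belief is contained in some $R(s)$.*

Fix a history. For each time and each state possible at that time, choose one possible predecessor. Tracing these choices back from the final support gives walks from $s_0$ with identical colors. Two of these walks that differ at some time differ at all later times.

Let $s$ be their common state at the last time when they all agree. If the support has more than one element, then each walk differs from some other walk from the next step on. Hence its endpoint lies in $R(s)$. □

**Claim 2** *Let $0<\rho<1$ and the integer $j\ge1$ satisfy $\rho m\ge8\Delta^2$ and $(\rho m)^2\ge2\Delta^2j$. Then*
$$\Pr[\,|R(s)|>\Delta j\,]\le2\,(6\Delta^2\rho^{1/32})^j .$$

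Suppose that $|R(s)|>\Delta j$. List the $s$-reachable pairs, beginning with $(s,s)$, so that every later pair is obtained in one step from an earlier one. Order the states by first appearance. If $x$ first appears together with $y$, by steps $u\to x$ and $v\to y$, call $u$ the *parent* of $x$. Then
$$x\notin\{u,v,y\},\qquad o(v)=o(u),\qquad o(y)=o(x).\tag{1}$$

There are at least $j$ parents. Let $U$ consist of the first $j$ states to acquire a child, and let $x(u)$ be the first child of $u\in U$. Let $W$ consist of $U$ and its successors, so $|W|\le2\Delta j$. Every state listed before $x(u)$ is $s$ or has its parent in $U$. Thus the state $v$ belonging to $x(u)$ in (1) lies in $W$. Also, $U$ is the vertex set of a tree rooted at $s$. There are at most $\binom{\Delta j}{j-1}\le(e\Delta)^j$ such sets, and we fix one.

Call a color *heavy* if more than $\rho m/\Delta$ states of $W$ have it. The number of heavy colors is at most
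$$\frac{2\Delta^2j}{\rho m}\le\min\{j/4,\ \rho m\}.$$

*Case 1: at least half of $U$ has heavy colors.* Pick one representative in $U$ for each heavy color occurring there. There are at most $\rho m$ representatives, and at least $j/4$ other states of $U$ repeat their colors. These two subsets of $U$ can be chosen in at most $3^j$ ways. So this case has probability at most $3^j\rho^{j/4}$.

*Case 2: at least half of $U$ has colors that are not heavy.* Take a uniformly random set $A$ of states. Select $u\in U$ if its color is not heavy, $x(u)\in A$, and the corresponding $u,v,y$ lie outside $A$. By (1), each eligible $u$ is selected with probability at least $1/16$. Hence some $A$ selects at least $j/32$ states. Their children $x(u)$ are distinct, and form a set $X$ that contains none of the corresponding $u,v,y$.

There are at most $(\Delta+1)^j$ choices for the selected states and their children. Fix one, and condition on all colors outside $X$. For each selected $u$, at most $\rho m/\Delta$ states of $W\setminus X$ may have the color $o(u)$. The state $x(u)$ must have the color of one of their successors outside $X$. This leaves at most $\rho m$ colors for $x(u)$. The colors in $X$ are independent, so this case has probability at most $(\Delta+1)^j\rho^{j/32}$.

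Adding the two cases and multiplying by $(e\Delta)^j$ proves the claim. □

For part 1, take $\rho=(12\Delta^2)^{-32}$ and $j=\lceil2\log n\rceil+1$. For part 2, take $\rho=m^{-1/2}$ and $j=\lceil384/\delta\rceil$. In both cases the hypotheses of Claim 2 hold, and its bound is at most $n^{-2}$. So with probability at least $1-1/n$, all supports have size at most $K=\Delta j$. Apply Lemma 3.1, with the support as the key and the entries of $f_w$ as the coefficients. ■

### 3.2 Layered MDPs

In a layered MDP, one more color than successors is enough. Here we bound the number of parameters in a belief rather than its support.

**Theorem 3.3** *Fix $a$ and $m>d$. For every layered dynamics with $a$ actions and branching $d$, the following holds with probability at least $1-1/n$. For all nonnegative rewards, an $\varepsilon$-approximation takes time polynomial in $|M|$ and $1/\varepsilon$.*

**Proof** Choose a constant $K$ with $q=ad^K/m^{K-1}<1$, and choose $\ell=O(\log n)$ with $n^Kq^\ell\le1/n$.

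Consider $K$ vertex-disjoint paths of length $\ell$ that start in one layer and follow one action sequence. There are at most $n^K(ad^K)^\ell$ such systems. The paths of a system show identical colors in their last $\ell$ layers with probability $m^{-(K-1)\ell}$. With probability at least $1-1/n$, this happens for no system.

Let $w$ be a history of length $i\ge\ell$. Its key consists of $i$ and its last $\ell$ actions and observations. Consider the paths from $\mathcal S_{i-\ell}$ to $\mathcal S_i$ that are consistent with the key. By Menger's theorem, a set $X$ of fewer than $K$ states meets all of them. It can be computed from the key by a flow algorithm.

Split each trajectory at its last visit to $X$. This gives $f_w=\sum_{s\in X}\gamma_sg_s$. Here $\gamma_s=f_{w'}(s)$, where $w'$ is the prefix of $w$ ending in the layer of $s$. The vector $g_s$ sums the probabilities of the consistent paths from $s$ to $\mathcal S_i$ that do not meet $X$ again, so it depends only on the key.

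A history shorter than $\ell$ serves as its own key. There are $O(n(am)^\ell)=n^{O(1)}$ keys in all, and Lemma 3.1 applies. ■

## 4 MDPs with unrestricted rewards

We turn to the decision problem of [6]: is $\mathrm{val}(M)>0$? It always lies in PSPACE [6, 11]. For layered MDPs it has a threshold of its own.

**Theorem 4.1** *Let $m\ge ad^2$. For every layered dynamics with $a$ actions and branching $d$, the expected number of distinct beliefs is at most $n^2$. Hence, with probability at least $1-1/n$, an optimal policy and $\mathrm{val}(M)$ can be computed in polynomial time for all rewards.*

**Proof** A *fork* of length $\ell\ge0$ consists of a state $s$, a sequence of $\ell$ actions, and two paths from $s$ under these actions that share only $s$. It is *confusable* if the two paths have the same colors. There are at most $n(ad^2)^\ell$ forks of length $\ell$, and each is confusable with probability $m^{-\ell}$. So the expected number of confusable forks is at most $n(H+1)\le n^2$.

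Given a history, let $s$ be the last state through which all consistent trajectories pass. The belief is determined by $s$ and the part of the history after $s$. No single later state meets all consistent paths from $s$ to the current layer. By Menger's theorem, two of these paths share only $s$. They form a confusable fork, of length $0$ if $s$ is in the current layer, and this fork determines the belief.

By Markov's inequality, with probability at least $1-1/n$ there are at most $n^3$ beliefs. Each has polynomial bit length. We list them by forward search and optimize by backward dynamic programming. ■

With fewer colors, two confusable paths can be sustained. We show that the single hidden bit carried by such a pair suffices for hardness.

**Theorem 4.2** *Fix $a,d\ge2$ and $2\le m<ad^2$. For layered MDPs with $a$ actions, branching $d$ and a random observation function, deciding whether $\mathrm{val}(M)>0$ is PSPACE-hard. The reduction chooses the rewards after seeing $o$. On input $x$, it fails with probability at most $2^{-|x|}$.*

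**Proof** We reduce from the subset-sum game, which is PSPACE-complete [5]. An instance consists of integers $z_i^0,z_i^1$ for $1\le i\le N$. Bits $\beta_1,\dots,\beta_N$ are chosen in order, by the agent for odd $i$ and by an opponent for even $i$. Put $\sigma_i=\sum_{h\le i}z_h^{\beta_h}$. The question is whether the agent can force $\sigma_N=0$.

Informally, the process runs in one of two *lanes* $\theta\in\{0,1\}$, and the probability of lane 1 encodes $\sigma_i$.

Formally, let $d'=\min\{d,m\}$ and $Z=4\max\{1,\max_{i,\beta}|z_i^\beta|\}$. The dynamics has $N$ consecutive stages, each consisting of $k$ parallel *cells*, where $k$ is a power of two. There is also a sink path with one state per layer. A cell of stage $i$ contains eight states $e_\theta$, $g_{\beta,\theta}$, $v_\theta$, and two trees.

- From $e_\theta$ the process moves to $g_{\beta,\theta}$. For odd $i$, we have $\beta=1$ exactly when the action is 1. For even $i$, the bit $\beta$ is uniformly random.
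- From $g_{\beta,\theta}$ it moves to $v_1$ with probability $\frac14+\frac\theta2+2^{-i}z_i^\beta/Z$, and otherwise to $v_0$.
- Each $v_\theta$ is the root of a tree. For the first $\ell$ steps, each node has $d'$ separate, equally likely children for each action. For the next $\log k$ steps, action 1 leads to the right child and every other action to the left child. These last choices spell an *address* $j\in[k]$.
- At a leaf with address $j$ below $v_\theta$, action 1 leads to $e_\theta$ in cell $j$ of the next stage. The other actions lead to the sink path, as do all actions at the leaves of stage $N$.

A deterministic binary tree rooted at $s_0$ lets the agent choose a cell of stage 1. That cell is entered in a uniformly random lane.

The *word* of a node in a cell's tree is the sequence of actions and colors that lead to it from the root. A left step in the address part is recorded as action 0. A *twin* is a pair of nodes, one in each tree of a cell, whose common word belongs to no other node of the two trees. A cell is *good* if

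- $e_\theta$ and $v_\theta$ have color 0, and $g_{\beta,\theta}$ has color $\beta$, and
- for every address there is a twin of leaves with that address.

**Claim 3** *For a suitable $\ell=O(\log k)$, a cell is good with probability at least a constant $c_1>0$ that does not depend on $k$.*

Fix a word. In the first $\ell$ levels of one tree, the nodes matching its prefixes form a Galton–Watson process with offspring distribution $\mathrm{Bin}(d',1/m)$. Let $\psi$ be the generating function of this distribution. Exactly one node matches at depth $b$ with probability
$$p_b=\prod_{h<b}\psi'\big(\psi^{\circ h}(0)\big).$$
Since $d'\le m$ and $\psi(0)>0$, the process dies out almost surely. Hence $\psi^{\circ h}(0)\to1$, and $p_b^{1/b}\to d'/m$.

The expected number of twins at depth $b$ is $\mu=(am)^bp_b^2$. Its $b$-th root tends to $a(d')^2/m>1$. Fix $b$ with $\mu>1$.

Distinct twins have disjoint subtrees, and a twin relative to the two subtrees of a twin is again a twin. So the twins at depths $b,2b,\dots$ contain a Galton–Watson process with bounded offspring and mean $\mu$. Its $h$-th generation has second moment $O(\mu^{2h})$. By the Paley–Zygmund inequality, this generation has at least $\mu^h/2$ members with probability bounded away from 0.

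Take $\ell=bh$, where $h$ is least with $\mu^h/2\ge m^{\log k}\ln(2k)$. The twins at depth $\ell$ extend to a given address independently, each with probability $m^{-\log k}$. Given $\mu^h/2$ of them, each address is missed with probability at most $1/(2k)$. The eight prescribed colors cost a further factor $m^{-8}$. □

Let $k$ be the least power of two with $k\ge(N+|x|)/c_1$. The dynamics then has polynomial size. With probability at least $1-2^{-|x|}$, every stage has a good cell.

Given $o$, choose a good cell in each stage. In each chosen cell except the last, choose a twin of leaves addressed to the next chosen cell. We *prescribe* the following actions:

- in the initial tree, the actions leading to the first chosen cell;
- in the trees of a cell with a chosen twin, level by level, the actions in that twin's word;
- action 1 at the two leaves of that twin, and action 0 at all other leaves of the cell.

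A policy can obey all prescriptions, because the observed word identifies the twin. Under an obedient policy, the process passes from one stage to the next with probability $\rho=(d')^{-\ell}$, in either lane. As long as it avoids the sink path, its observations determine, and are determined by, the bits $\beta_i$. So obedient policies correspond to strategies in the game.

Condition on reaching stage $i$ and on $\beta_1,\dots,\beta_i$. The step to $v_0$ or $v_1$ halves the mean of $\theta-\frac12$ and adds $2^{-i}z_i^{\beta_i}/Z$. By induction, this mean is $2^{1-i}\sigma_{i-1}/Z$ before the step. In the chosen cell of stage $i$, give every action at $g_{\beta,\theta}$ the reward
$$-\rho^{1-i}\Big((z_i^\beta)^2+2^iZz_i^\beta\big(\theta-\tfrac12\big)\Big).$$
Stage $i$ is reached with probability $\rho^{i-1}$, so it contributes $E[\sigma_{i-1}^2-\sigma_i^2]$ against a uniformly random opponent. Add a reward $2^{-N}$ at $s_0$. An obedient policy now has performance
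$$2^{-N}-E[\sigma_N^2].$$
Every possible play has probability at least $2^{-N}$. Hence the performance is positive exactly when the strategy always wins.

Finally, subtract a penalty from the reward of every action that violates a prescription. Let the penalty be $p^{-H}$ times the sum of the absolute values of the rewards defined so far. It has polynomial bit length. A policy that disobeys with positive probability does so with probability at least $p^H$, and so has performance at most 0. ■

## 5 Nonapproximability

### 5.1 General MDPs

Theorems 3.3 and 4.1 might suggest that a large constant number of colors always suffices. This fails when states can be revisited.

**Theorem 5.1** *There is a constant $c_0\ge1$ with the following property. Given a 3CNF formula $\phi$, an integer $m\ge2$, a rational $0<\delta<1$, and any*
$$n\ge\big(m^{m^2+\log|\phi|}/\delta\big)^{c_0},$$
*one can construct dynamics with $n$ states, nine actions and branching 2. From $o$ one can then select one state that pays reward 1, all other rewards being 0. For fixed $\delta$, both steps take time polynomial in $n$. With probability at least $1-2^{-|\phi|}$,*

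- *$\mathrm{val}(M)\ge1-\delta$ if $\phi$ is satisfiable, and*
- *$\mathrm{val}(M)\le\delta$ otherwise.*

**Proof** We first build a process $B$ in which the agent *can* keep many possible states indistinguishable. We then add a guard that *forces* it to do so. Every transition not described below leads to an absorbing dead state.

Let $b=\lceil\log m\rceil$, and write $\bar c$ for the $b$-bit code of $c\in[m]$. A *dial* has the states $(c,z)$, where $c\in[m]$ and $z$ is a prefix of some code. The empty prefix is written $\emptyset$. A dial has $O(m^2)$ states. It is *good* if every $(c,z)$ has color $c$.

*The process $B$.* Its actions are $0,1,\mathsf L,\mathsf R$ and $\mathsf{start}$.

Give the literals of $\phi$ distinct binary names of length $O(\log|\phi|)$. A literal *occurs* in a word over $\{0,1,\mathsf L\}$ if its name is a maximal block of digits followed by $\mathsf L$. For each clause, take a deterministic automaton that accepts if one of its literals occurs. For each variable, take one that accepts unless both of its literals occur. These automata $A_1,\dots,A_N$ have $O(\log|\phi|)$ states each. They accept a common word exactly when $\phi$ is satisfiable.

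A *shelter* for $A_i$ consists of a dial and a copy of $A_i$, with these additional transitions:

- a digit $\beta$ leads from $(c,z)$ to $(c,z\beta)$, if that state exists;
- $\mathsf L$ and $\mathsf R$ lead from $(c,\overline{c'})$ to $(c',\emptyset)$;
- $\mathsf{start}$ leads from $(0,\emptyset)$ to the initial state of $A_i$.

The shelter is *good* if its dial is good and all states of the automaton have color 0. This has probability at least some $p_0=m^{-O(m^2+\log|\phi|)}$.

The process $B$ contains $N$ complete binary trees and starts at the root of the first. In a tree, digits leave the state unchanged, while $\mathsf L$ and $\mathsf R$ lead to the children. Each leaf of tree $i$ has its own shelter for $A_i$. At leaf number $j$, the actions $\mathsf L$ and $\mathsf R$ lead with probability $1/(N-i+1)$ to the state $(j\bmod m,\emptyset)$ of that shelter. Otherwise they lead to the root of tree $i+1$.

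We take the least depth for which each residue modulo $m$ belongs to at least $(N+|\phi|+1)/p_0$ leaves of each tree. The *accepting* states of $B$ are those of the automata.

**Claim 4** *Under any fixed action sequence, each possible trajectory of $B$ has probability at least $1/N$. If $\phi$ is unsatisfiable, one of these trajectories ends in a non-accepting state.*

Each tree that is traversed sends probability exactly $1/N$ into a shelter, and there are no other random moves. Suppose that all trajectories accept. Then $\mathsf{start}$ was played exactly once, after all trees were traversed. All $N$ automata have then read and accepted the same word. □

**Claim 5** *Let $\phi$ be satisfiable. With probability at least $1-2^{-|\phi|-1}$, whatever the color of the initial state of $B$, there is an action sequence under which all trajectories of $B$ accept and show the same colors. Its length is polynomial in $m$ and $|\phi|$.*

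Let $c_i$ be the color of the root of tree $i+1$, and let $c_N=0$. With the stated probability, each tree $i$ has a leaf $j\equiv c_i\pmod m$ whose shelter is good.

Walk through these leaves. Before each $\mathsf L$ or $\mathsf R$, play the code of the color that this move will show. During the digits, the trajectory still in the trees stands still, and the sheltered trajectories keep its color. The move then gives all of them the new color. After the last tree, every trajectory is in a state $(0,\emptyset)$. Now play $\mathsf{start}$ and list the literals of a satisfying assignment. □

*The guard.* We add the actions $0',1',\mathsf{quit}$ and $\mathsf{finish}$. A *unit* consists of a copy of $B$, a *main* dial, a *decoy* dial, states $E_c$ for $c\in[m]$, and three states *entry*, *done* and *goal*. Its transitions depend on small numbers $\lambda,\eta,q$.

- From *entry*, the process moves to the initial state of $B$ or to the main state $(0,\emptyset)$, each with probability $1/2$.
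- In $B$, a primed action leads to the dead state with probability $\eta$. Otherwise it leaves the state unchanged.
- In the main dial, $\beta'$ leads from $(c,z)$ to $(c,z\beta)$, if that state exists. If the sibling $(c,z(1-\beta))$ also exists, then with probability $\lambda$ the process goes to the decoy copy of the sibling instead.
- In the decoy dial, a primed action extends $z$ by a uniformly chosen admissible bit, if there is one.
- Each of the five actions of $B$ leads from the main state $(c,\overline{c'})$ to the main state $(c',\emptyset)$, and from the decoy state $(c,\overline{c'})$ to $E_{c'}$.
- The action $\mathsf{quit}$ leads from each $E_c$ to *done*. The action $\mathsf{finish}$ leads to *done* from the main states $(c,\emptyset)$ and from the accepting states of $B$.
- From *done*, the process moves to *goal* with probability $q$, and otherwise back to *entry*.

A unit is *good* if its main and decoy dials are good, each $E_c$ has color $c$, and the initial state of its copy of $B$ has color 0. This has probability $m^{-O(m^2)}$. We take enough units that one is good with probability at least $1-2^{-|\phi|-1}$. A deterministic binary tree rooted at $s_0$ leads to their entries. The reward is paid at the goal of the first good unit.

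A *round* starts at *entry* and lasts until the process returns there or reaches the goal. If $\phi$ is satisfiable, the agent can play each round as follows. It follows the sequence from Claim 5. Before each action of that sequence, it spells in primed digits the color that $B$ will show next. If a different color appears, the state is some $E_c$, and it plays $\mathsf{quit}$. At the end of the sequence it plays $\mathsf{finish}$.

Let $T\ge N$ be a polynomial bound on the length of such a round. The round reaches the dead state with probability at most $T\eta$. Choose the largest $\lambda\le\delta^3/(48T)$ for which $1/(2\lambda)$ is an integer, and put
$$\eta=\frac{\lambda^2}{m},\qquad g=\frac{\lambda}{8m},\qquad q=\delta g,\qquad R=\Big\lceil\frac{2}{\delta q}\Big\rceil .$$
In $R$ rounds, the agent misses the goal with probability at most $RT\eta+(1-q)^R\le\delta$. For a suitable $c_0$, both the number of states and the time needed for these rounds are less than $n$. We pad with unreachable states. This settles the satisfiable case.

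**Claim 6** *If $\phi$ is unsatisfiable, every policy started at the entry of a good unit reaches* done *with probability at most $1-g$.*

The *main trajectory* enters the main dial and never moves to a decoy. Follow the policy along it. At the same time, follow the trajectories of $B$ under the same actions, leaving out the deaths caused by primed actions. Initially they all have color 0.

During the first $1/(2\lambda)$ primed actions, the main trajectory has probability at least $1/4$. Each trajectory of $B$ that has shown the same colors has probability at least $1/(4N)\ge g$. Stop at the first of the following events.

(a) *An action kills the main trajectory or a trajectory of $B$.* Then probability at least $g$ is lost. This covers $\mathsf{quit}$, and by Claim 4 it also covers $\mathsf{finish}$.

(b) *A live trajectory of $B$ shows a color $c''$ different from the color $c'$ of the main trajectory.* This can only follow an action of $B$, immediately after $\overline{c'}$ was spelled. Consider the trajectory that leaves the main one at the first bit where $\overline{c'}$ and $\overline{c''}$ differ, and then follows $\overline{c''}$ in the decoy dial. It has probability at least $\lambda/(4m)\ge g$. It is now in $E_{c''}$, with the same history as the trajectory of $B$. The action $\mathsf{quit}$ kills the trajectory of $B$, and every other action kills the decoy. So probability at least $g$ is lost.

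(c) *The number of primed actions reaches $1/(2\lambda)$.* All trajectories of $B$ have received these actions. The probability lost through them is at least
$$\tfrac12\big(1-(1-\eta)^{1/(2\lambda)}\big)\ge\frac{\eta}{8\lambda}=g.$$

One of these events occurs, since the main trajectory survives an action of $B$ only after $b\ge1$ new primed actions. □

Claim 6 applies at each visit to *entry*, conditionally on the whole past. So the goal is reached with probability at most $\sum_{i\ge1}(1-g)^iq\le\delta$. ■

**Corollary 5.2** *There is a constant $c>0$ with the following property. Let $\varepsilon<1$ be fixed, and let $m(n)$ be computable in time polynomial in $n$, with*
$$2\le m(n)\le c\sqrt{\log n/\log\log n}$$
*for large $n$. Consider MDPs with nine actions, branching 2 and nonnegative rewards. No quasi-polynomial $\varepsilon$-approximation succeeds, for every dynamics, on two thirds of the observation functions, unless $\mathrm{NP}\subseteq\mathrm{BPTIME}(2^{\mathrm{polylog}})$. For constant $m$, no polynomial-time one does, unless $\mathrm{NP}\subseteq\mathrm{BPP}$.*

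**Proof** Choose $\delta$ with $(1-\varepsilon)(1-\delta)>\delta$. An $\varepsilon$-approximation then separates the two cases of Theorem 5.1. For constant $m$, we may take $n$ polynomial in $|\phi|$. Otherwise take $n=2^{\lceil\log^2|\phi|\rceil}$ and $c=(2c_0)^{-1/2}$. Then $c_0m^2\log m\le\frac12\log n$ and $\log|\phi|\log m=o(\log n)$. So Theorem 5.1 applies to all sufficiently large $\phi$. ■

### 5.2 Layered MDPs

Finally, we show that the condition $m>d$ in Theorem 3.3 is necessary. We take the random-clause construction of [6, Theorem 4.3] and mask it with noise. The masking is a form of the approximation of output statistics of Han and Verdú [8], here at the critical rate. Comparing a log-likelihood with collision probabilities, as in Claim 7, is a technique known from directed polymers [3].

**Theorem 5.3** *Fix $2\le m\le d$ and $\delta>0$. From a 3CNF formula $\phi$ one can construct in polynomial time layered dynamics with two actions and branching $d$, together with rewards in $\{0,1\}$ that do not depend on $o$, such that the following holds. If $\phi$ is satisfiable, then $\mathrm{val}(M)=1$ for every $o$. Otherwise $\mathrm{val}(M)\le\delta$ with probability at least $1-1/|\phi|$.*

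**Proof** We first consider the noise alone. Let $\xi_1,\xi_2,\dots$ be independent uniform symbols from $[m]$. Let the state $X_i$ consist of $i$ and the last $\min\{i,L\}$ symbols, and put $Y_i=o(X_i)$. Let $\mu_i$ be the law of $X_i$ given $o$ and $Y_{<i}$. It does not depend on the colors of layer $i$. Averaging over both $o$ and the symbols, put
$$\kappa_i=E\sum_x\mu_i(x)^2=E\,\mu_i(X_i).$$

**Claim 7** *If $m^{L-1}\ge T^2$, then $\kappa_i\le\eta:=4(1+\ln(T+1))/T$ for all $i\ge T$.*

Conditioning also on $X_1$ can only increase the expected sum of squares. Given $X_1$, the rest of the process is a copy of the whole. Hence $\kappa_{i+1}\le\kappa_i$.

Let $Z$ be the number of symbol sequences of length $T$ that produce the observed colors. Then $Z=m^T\Pr[Y_{\le T}\mid o]$. By the chain rule, $E\ln Z$ is the sum over $i\le T$ of the expected divergence, from the uniform law, of the law of $Y_i$ given $o$ and $Y_{<i}$. The expected squared $\ell_2$-distance between these two laws is $(1-1/m)\kappa_i$. Pinsker's inequality therefore gives $E\ln Z\ge T\kappa_T/4$.

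On the other hand, a sequence whose states differ from the true states at $h$ times is counted in $Z$ with probability $m^{-h}$. Group these times into maximal intervals, and sum over the symbols in each interval. In an interval that ends before $T$, the last $L-1$ symbols must be the true ones, so it contributes a factor at most $m^{1-L}$. An interval that ends at $T$ contributes at most 1. Thus
$$EZ\le(T+1)(1+m^{1-L})^{T^2}\le e(T+1).$$
The claim follows from $E\ln Z\le\ln EZ$. □

By the PCP theorem [1] and repetition, we can turn $\phi$ into $F$ constraints on $N$ Boolean variables, each constraint involving a constant number $q$ of variables. If $\phi$ is satisfiable, so is this system. Otherwise no assignment satisfies more than a fraction $\delta/4$ of the constraints.

Let $k$ be least with $m^k\ge F$. The MDP runs the noise process for $H=T+k+N+1$ steps. It also stores $\sigma=(\xi_{T+1},\dots,\xi_{T+k})$ in its state. Read as a number modulo $F$, this selects a constraint, and no constraint has probability above $2/F$. The next $N$ actions assign values to the variables. The state records the values $\tau\in\{0,1\}^q$ given to the variables of the selected constraint. The last step pays 1 if they satisfy it. If $\phi$ is satisfiable, the value is clearly 1.

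Suppose that $\phi$ is unsatisfiable. Given $o$, let $Q_{\sigma,\tau}$ be the law of the observations when $\sigma$ and the recorded values $\tau$ are held fixed. The first $T$ observations have the same law for all $\sigma$ and $\tau$. Let $Q$ extend this common law by independent uniform colors.

A policy maps each observation sequence $y$ to an assignment. Given $\sigma$, it sees $y$ and records $\tau$ with probability $Q_{\sigma,\tau}(y)$ if that assignment agrees with $\tau$, and with probability 0 otherwise. If every $Q_{\sigma,\tau}$ were replaced by $Q$, the assignment would be independent of $\sigma$. Therefore
$$\mathrm{val}(M)\le\frac\delta2+E_\sigma\sum_\tau\|Q_{\sigma,\tau}-Q\|_{\mathrm{TV}}.\tag{2}$$

For fixed $\sigma$ and $\tau$, the states involved form a randomly colored copy of the noise process conditioned on $\sigma$. In that process, let $\mu_i^\sigma$ be the law of $X_i$ given $o$, $Y_{<i}$ and $\sigma$. Then
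$$\mu_i^\sigma(X_i)\le\frac{\mu_i(X_i)}{\Pr[\sigma\mid o,Y_{<i}]}.$$
The denominator is below $\zeta$ with probability at most $m^k\zeta$. Taking $\zeta=\sqrt{\eta/m^k}$ and using Claim 7, we get, for $i>T$,
$$E\sum_x\mu_i^\sigma(x)^2\le2\sqrt{m^k\eta}.$$

Now average over the colors of layer $i$. The conditional probability of each value of $Y_i$ has mean $1/m$ and variance at most $\sum_x\mu_i^\sigma(x)^2$. So the conditional law of $Y_i$ has expected total variation distance at most $m(m^k\eta)^{1/4}$ from the uniform law. Summing over $i>T$ and over $\tau$, the last term of (2) has expectation at most
$$2^q(k+N+1)\,m\,(m^k\eta)^{1/4}.$$

A polynomially large $T$ makes this at most $\delta/(2|\phi|)$. With the least $L$ allowed by Claim 7, the MDP has polynomially many states. Markov's inequality completes the proof. ■
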